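# Removing the Contamination Bias of Penalized MT-Estimators in High-Dimensional Poisson Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a fraction $\varepsilon$ of the responses of a generalized linear model is contaminated, penalized transformed M-estimators (MT-estimators) are known to move by $O(\varepsilon)$. We ask whether weights on the covariates can remove this bias. For sparse Poisson regression with Gaussian covariates they can, if they keep only observations with very large fitted means, which the customary weights reject. Under an explicit signal condition, the weighted estimator is computable in polynomial time and consistent for fixed $\varepsilon$, even with many more covariates than observations. We also determine the minimax rate for every fixed $\varepsilon\in(0,1/2)$. The weighted estimator attains it in moderate dimension and is always within a factor $(\log n)^{1/4}$ of it. In the statistical query model, this factor cannot be avoided and some signal condition is necessary.

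## 1 Introduction

Many robust estimators are available for generalized linear models (GLMs). Cantoni and Ronchetti (2001) robustified the quasi-likelihood, and Avella-Medina and Ronchetti (2018) added a penalty. Valdora and Yohai (2014) introduced MT-estimators, which apply a bounded loss to variance-stabilized responses, and Valdora and Agostinelli (2023) studied their penalized version. The stability theorem of the last paper considers a neighborhood in which the covariates are clean and each response is replaced, with probability $\varepsilon$, by a draw from an arbitrary distribution depending on the covariates. It bounds the resulting displacement by $O(\varepsilon)$. For Poisson regression, Awasthi et al. (2022) obtained error $\varepsilon\exp\{O(\sqrt{\log(1/\varepsilon)})\}$ against a stronger adversary, who also chooses which responses to replace. Neither bound tends to zero with the sample size.

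Weighted MT-estimators (WMT-estimators) use weights that decrease with leverage, as do the recent estimators of Valdora and Yohai (2026). Valdora and Agostinelli observe that such weights can reduce robustness by discarding good leverage points, and they leave the theory of penalized WMT-estimators open. Their observation suggests a question. If discarding these points loses robustness, how much is gained by keeping nothing else?

The closest earlier work is that of Diakonikolas et al. (2026), who study the same neighborhood for the Gaussian linear model. They show that the tails of the covariates permit consistent estimation, at the rate $\{\log(n/p)\}^{-1/2}$ for fixed $\varepsilon$. Their statistical query and low-degree lower bounds indicate that polynomial-time estimators cannot obtain this gain. The idea of using the tails is theirs, as is the device, used in our lower bound, of hiding many models inside one contaminated distribution.

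In this paper we show that Poisson regression behaves differently, both statistically and computationally. Suppose that at most $s$ of the $p$ slopes are nonzero, let $d=s\log(ep/s)$, and let $b_*$ be the standard deviation of the linear predictor. Under a signal condition, a penalized WMT-estimator computable in polynomial time estimates the slopes at the rate
$$
\exp\Big(-b_*\sqrt{\tfrac12\log(n/d)}\Big).
$$
It is therefore consistent whenever $n/d\to\infty$, and its error decreases faster than every power of $1/\log(n/d)$. For every fixed $\varepsilon\in(0,1/2)$ and $s\geq 2$, the minimax rate is
$$
\exp\Big(-b_*\sqrt{\tfrac12\log n}\Big)+\{\log(n/d)\}^{-1/4}\exp\Big(-b_*\sqrt{\tfrac12\log(n/d)}\Big).
$$

The reason for the difference is visible on the square-root scale of MT-estimators. Contamination can hide only a bounded change in $\sqrt\mu$, that is, a change of order $\mu^{-1/2}$ in the linear predictor. In the linear model the useful observations lie in the direction of the estimation error, which is unknown. Here they lie near the direction of the parameter itself, and a rough estimate is enough to find them.

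Section 2 recalls MT-estimators and the contamination model. Section 3 defines the weighted estimator, and Section 4 the pilot direction that determines the weights. Section 5 states the results, Section 6 gives an example, and Section 7 concludes. All proofs are in Appendix A.

## 2 MT-estimators and contaminated responses

Let $\mathbf x=(1,\mathbf z^\top)^\top$ with $\mathbf z\in\mathbb R^p$, and write $\boldsymbol\beta=(\beta_0,\boldsymbol\beta_1^\top)^\top$. Let $\mathcal P_\mu$ denote the Poisson distribution with mean $\mu$, and also its probability function. We observe independent copies of $(y,\mathbf x)$, where
$$
y\mid\mathbf x\sim(1-\varepsilon)\mathcal P_{\mu_{\mathbf x}}+\varepsilon G(\cdot\mid\mathbf x),\qquad \mu_{\mathbf x}=\exp(\mathbf x^\top\boldsymbol\beta_*), \tag{1}
$$
and $G$ is an arbitrary conditional distribution on the nonnegative integers.

Given a bounded loss $\rho$, let $m(\mu)$ minimize $\gamma\mapsto\mathbb E_\mu\,\rho(\sqrt y-\gamma)$. We do not need the minimizer to be unique. The MT-estimator minimizes the average of
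$$
\rho_i(\boldsymbol\beta)=\rho\big(\sqrt{y_i}-m(e^{\mathbf x_i^\top\boldsymbol\beta})\big).
$$

Given an upper bound $s$ on the number of nonzero slopes, with $1\le s\le p$, put
$$
d=s\log\frac{ep}{s},\qquad T=\sqrt{2\log\frac nd},\qquad T_1=\sqrt{2\log n},\qquad N=\lceil dT^3\rceil,\qquad \lambda=\frac1{T\sqrt s}.
$$
Our procedures have at most three stages, each using its own independent sample of size $n$. Replacing $n$ by $n/3$ changes $T$ and $T_1$ by $o(1)$, so the splitting does not affect any rate.

## 3 Penalized weighted MT-estimators for Poisson regression

Let $\boldsymbol\theta\in\mathbb R^p\setminus\{\mathbf 0\}$ be a pilot direction. Rank the observations in decreasing order of $\mathbf z_i^\top\boldsymbol\theta$. Set $w_i=1$ if the rank of observation $i$ is one of
$$
n_j=\big\lceil n\,\bar\Phi(T-2-j/N)\big\rceil,\qquad j=1,\dots,N,
$$
and $w_i=0$ otherwise, where $\bar\Phi$ is the standard normal upper tail. These ranks are distinct for large $T$, since $ne^{-(T-2)^2/2}/N\to\infty$. The weights do not require the covariance matrix of $\mathbf z$. The penalized weighted objective function is
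$$
\hat L_n(\boldsymbol\beta)=\frac1N\sum_{i=1}^n w_i\,\rho_i(\boldsymbol\beta)+\sum_{l=1}^pJ(|\beta_{1,l}|),
$$
where $J$ is a bounded penalty, specified in Section 5.

Since $\hat L_n$ is not convex, we need an initial estimate. First minimize, by linear programming,
$$
\Lambda(\boldsymbol\beta)=\frac1N\sum_{i=1}^n w_i\,|\tilde y_i-\mathbf x_i^\top\boldsymbol\beta|+\lambda\|\boldsymbol\beta_1\|_1,\qquad \tilde y_i=\log(1+y_i). \tag{2}
$$
Then keep the $s$ slopes of largest absolute value, set the others to zero, and minimize $\Lambda$ again over the intercept alone. Call the result $\boldsymbol\beta^{(0)}$. Median regression of transformed counts was used earlier by Machado and Santos Silva (2005).

A *penalized WMT-estimator* is any $\hat{\boldsymbol\beta}$ with $\hat L_n(\hat{\boldsymbol\beta})\le\hat L_n(\boldsymbol\beta^{(0)})$. This covers a global minimizer, every iterate of a descent algorithm started at $\boldsymbol\beta^{(0)}$, and $\boldsymbol\beta^{(0)}$ itself.

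## 4 Selection of the pilot direction

The pilot only has to be positively correlated with the true direction. Fix an integer $\ell\ge1$ and use the elastic net logistic fit
$$
\hat{\boldsymbol\theta}=\arg\min_{\boldsymbol\theta}\ \frac1n\sum_{i=1}^n\Big\{\log(1+e^{\mathbf z_i^\top\boldsymbol\theta})-\mathbb I_{\{y_i\ge\ell\}}\,\mathbf z_i^\top\boldsymbol\theta\Big\}+\lambda\|\boldsymbol\theta\|_1+\frac{\|\boldsymbol\theta\|^2}{T^2}. \tag{3}
$$
The use of a misspecified fit to find a direction under Gaussian covariates goes back to Brillinger (1982).

The *three-stage estimator* computes $\hat{\boldsymbol\theta}$ on the first sample. On the second, it computes a penalized WMT-estimator with pilot $\hat{\boldsymbol\theta}$. On the third, it computes another one, with the second-stage slopes as pilot. All three stages can be carried out in polynomial time. Repeated localization is familiar from the learning of halfspaces (Awasthi, Balcan and Long, 2017), where the retained points are those near the decision boundary.

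## 5 Asymptotic and robustness results

Fix $0<\varepsilon<1/2$, $\kappa\ge1$ and $0<b<B$. The quantities $p,s,\Sigma,\boldsymbol\beta_*$ and $G$ may depend arbitrarily on $n$, so the results are uniform in them. Write $\|\mathbf v\|_\Sigma^2=\mathbf v^\top\Sigma\mathbf v$. We use the following assumptions.

- **A1** $\mathbf z\sim N_p(\mathbf 0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in $[1/\kappa,\kappa]$.
- **A2** Model (1) holds with $|\beta_{*0}|\le B$, $\|\boldsymbol\beta_{*1}\|_0\le s$ and $b_*=\|\boldsymbol\beta_{*1}\|_\Sigma\in[b,B]$.
- **A3** $n/d\to\infty$.
- **B1** $\rho$ is continuous and $\min(u^2/k^2,1)\le\rho(u)\le\min(4u^2/k^2,1)$. The tuning constant $k$ is fixed and at least some $k_0(\varepsilon,\kappa,B)\ge3$.
- **P1** $J(0)=0$ and $\min(nt,1)\le sT\,J(t)\le1$ for $t>0$.

The bisquare function with a large enough tuning constant satisfies B1. The $\ell_0$ penalty and rescaled SCAD and MCP penalties satisfy P1. The letters $c$ and $C$ denote positive constants depending only on the fixed quantities. "With high probability" means with probability tending to one.

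### 5.1 Consistency and rate of convergence

We measure the quality of a pilot by $b_{\boldsymbol\theta}=\boldsymbol\theta^\top\Sigma\boldsymbol\beta_{*1}/\|\boldsymbol\theta\|_\Sigma$, which is at most $b_*$.

**Theorem 1 (Order of convergence).** *Assume A1–A3, B1 and P1. Let $\boldsymbol\theta$ be independent of the sample, with $\mathbb P(b_{\boldsymbol\theta}\ge c_0)\to1$ for some $c_0>0$. Put $\nu=e^{-b_{\boldsymbol\theta}T/2}$. With high probability:*

*(a) $\hat L_n(\boldsymbol\beta^{(0)})\le1/2$;*

*(b) every $\boldsymbol\beta$ with $\hat L_n(\boldsymbol\beta)\le1/2$ satisfies $\|\boldsymbol\beta_1-\boldsymbol\beta_{*1}\|+|\beta_0-\beta_{*0}|/T\le C\nu$;*

*(c) every $\boldsymbol\beta$ with $\|\boldsymbol\beta_1\|_0\le s$ and $\|\boldsymbol\beta-\boldsymbol\beta_*\|\le\nu/T$ satisfies $\hat L_n(\boldsymbol\beta)\le1/2$.*

For the pilot (3) we need a signal condition. Let $S=\sqrt{2\pi}\,b_*\,\ell\;\mathbb E\,\mathcal P_{\mu_{\mathbf x}}(\ell)$.

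- **A4** There is $c_0>0$ such that $(1-\varepsilon)S-\varepsilon\ge c_0$.

Thus A4 asks that $\varepsilon$ stay below $S/(1+S)$. This threshold is always positive. For $\ell=1$ and a fixed intercept, it tends to $1/2$ as $b_*\to\infty$, by (6) below.

**Theorem 2 (Consistency in polynomial time).** *Assume A1–A4, B1 and P1. With high probability, the three-stage estimator satisfies*
$$
\|\hat{\boldsymbol\beta}_1-\boldsymbol\beta_{*1}\|\le Ce^{-b_*T/2},\qquad|\hat\beta_0-\beta_{*0}|\le CTe^{-b_*T/2}. \tag{4}
$$

**Remark 1.** Discarding most of the sample need not cost efficiency at the model. Let $\tilde{\boldsymbol\beta}$ be any estimator that, on clean data, has error $O_{\mathbb P}(\sqrt{d/n})$ and, with high probability, at most $s$ nonzero slopes. A penalized MT-estimator with the oracle property is an example. In the third stage, report $\tilde{\boldsymbol\beta}$ if $\hat L_n(\tilde{\boldsymbol\beta})\le1/2$, and $\boldsymbol\beta^{(0)}$ otherwise. By Theorem 1(b), the result still satisfies (4) under every contamination. On clean data it equals $\tilde{\boldsymbol\beta}$ with high probability, by Theorem 1(c), because $\sqrt{d/n}=e^{-T^2/4}=o(\nu/T)$.

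### 5.2 Minimax rate

Define
$$
r_n(b)=e^{-bT_1/2}+T^{-1/2}e^{-bT/2}.
$$
The next theorem needs no signal condition.

**Theorem 3 (Minimax rate).** *Assume A3.*

*(a) There is an estimator, depending on neither $\Sigma$ nor $b_*$, such that under A1 and A2, with high probability, $\|\hat{\boldsymbol\beta}_1-\boldsymbol\beta_{*1}\|\le Cr_n(b_*)$.*

*(b) If $s\ge2$, then*
$$
\liminf_{n\to\infty}\ \inf_{\hat{\boldsymbol\beta}}\ \sup_{\boldsymbol\beta_*,G}\ \mathbb P\big(\|\hat{\boldsymbol\beta}_1-\boldsymbol\beta_{*1}\|\ge c\,r_n(b)\big)\ge\tfrac12,
$$
*where the supremum is over the models satisfying A1 and A2 with $\Sigma=I$. The same holds for the event $|\hat\beta_0-\beta_{*0}|\ge cT_1e^{-bT_1/2}$.*

**Remark 2.** The first term of $r_n$ comes from tilting the regression line about its most extreme design point, and does not depend on the dimension. The second comes from rotating the slope vector. Since $T_1-T=2\log d/(T_1+T)$, both bounds in (4) have the minimax order when $\log d=O(\sqrt{\log n})$. In all dimensions, the slope bound in (4) exceeds $r_n(b_*)$ by a factor of at most $C\sqrt T\le C(\log n)^{1/4}$.

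**Remark 3.** The customary hard rejection weights cannot give consistency. If an estimator uses the responses only where $\|\mathbf z\|\le R$, for a fixed $R$, then the first step in the proof of Theorem 3(b), with $R$ in place of $T_1$, keeps its worst-case error away from zero.

**Remark 4.** As in the linear model, heavier tails help. Lemma 5 below holds for any design. Take $p=s=1$, a covariate with density $e^{-|z|}/2$, and a fixed slope $\beta_{*1}>0$. Applying that lemma to the intervals $[t-1,t]$ and $[t-3,t-2]$, with $t=\log(n/(4N))$, gives slope error $O_{\mathbb P}\{(n^{-1}\log^{3/2}n)^{\beta_{*1}/2}\}$. For $\beta_{*1}>1$ this is smaller than $n^{-1/2}$, under a fixed fraction of outliers.

### 5.3 Computational lower bounds

We use the statistical query model with the $\mathrm{VSTAT}(n)$ oracle (Feldman et al., 2017). An algorithm adaptively submits functions $\phi(y,\mathbf x)\in[0,1]$. For each one it receives a number within $\max\{1/n,\sqrt{q(1-q)/n}\}$ of $q=\mathbb E\phi$. This is the accuracy of a mean of $n$ observations, and the number of queries stands for running time.

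**Theorem 4 (Statistical query lower bounds).** *Fix $K\ge2$, and let $s=p\to\infty$ with $p^{1+1/K}\le n\le p^K$. Consider any algorithm, possibly randomized, that makes at most $\exp(e^{T/3})$ queries to $\mathrm{VSTAT}(n)$.*

*(a) For some model satisfying A1 and A2 with $\Sigma=I$, and some valid oracle, the slope error is at least $ce^{-bT/2}$ with probability at least $1/2-o(1)$.*

*(b) There is $c_1=c_1(\varepsilon,K)>0$ such that, if $b\le c_1$, the same holds with slope error at least $b$.*

**Remark 5.** The number of queries allowed exceeds every polynomial in $n$. In this regime $r_n(b)\asymp T^{-1/2}e^{-bT/2}$, so part (a) gives a gap of order $(\log n)^{1/4}$. Its models have $\beta_{*0}=0$ and $b_*\to b$. They satisfy A4 whenever these limiting values do, and Theorem 2 then attains the bound. Part (b) shows that consistency itself is hard when the signal is weak relative to $\varepsilon$.

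## 6 Example: the AVY design

The AVY setting of Valdora and Agostinelli (2023) has $\Sigma_{ij}=0.5^{|i-j|}$, zero intercept, and a single nonzero slope equal to one. Hence A1 holds with $\kappa=3$, and $b_*=1$. Numerical integration gives $\mathbb E\,\mathcal P_{\mu_{\mathbf x}}(1)\approx0.259$, so $S/(1+S)\approx0.39$ for $\ell=1$. Suppose that the responses of this design are contaminated as in (1), at any fixed level below this threshold. The three-stage estimator with $s=1$ is then consistent whenever $\log p=o(n)$, with slope error of order at most $\exp\{-\sqrt{\tfrac12\log(n/\log(ep))}\}$.

## 7 Conclusion

In Poisson regression with Gaussian covariates, the bias caused by contaminated responses can be removed by weights that favor large fitted means. We found the minimax rate, a polynomial-time penalized WMT-estimator within $(\log n)^{1/4}$ of it, and a matching statistical query lower bound.

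The covariates must be clean, since contamination of whole observations rules out consistency (He and Simpson, 1993). The results are asymptotic, and we have not optimized the constants or their dependence on $\varepsilon$. Theorem 4 concerns a restricted model of computation, and it does not show that the threshold in A4 is the best possible.

## Appendix A Proofs

Throughout, $\gamma=(1/2-\varepsilon)/4$ and $n$ is large. We represent (1) by a clean Poisson response $y^0$ and a Bernoulli($\varepsilon$) indicator, independent of $(y^0,\mathbf z)$, such that $y=y^0$ when the indicator is zero.

### A.1 Auxiliary results

We use four standard facts.

**F1** (Symmetrization and contraction; Ledoux and Talagrand, 1991, Theorem 4.12.) Let $(f_j,\mathbf w_j)$ be independent, where each $f_j$ is a random $L$-Lipschitz function with $f_j(0)=0$. With independent random signs $\epsilon_j$,
$$
\mathbb E\sup_{\mathbf t\in\mathcal K}\Big|\sum_j\{f_j(\mathbf w_j^\top\mathbf t)-\mathbb Ef_j(\mathbf w_j^\top\mathbf t)\}\Big|\le4L\,\mathbb E\sup_{\mathbf t\in\mathcal K}\Big|\sum_j\epsilon_j\mathbf w_j^\top\mathbf t\Big|.
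$$

**F2** (Plan and Vershynin, 2013, Lemma 2.3.) For a standard Gaussian vector $\mathbf g$, we have $\mathbb E\sup\{\mathbf g^\top\mathbf t:\|\mathbf t\|\le1,\ \|\mathbf t\|_1\le\sqrt s\}\le C\sqrt d$. By Jensen's inequality, this extends to centered Gaussian vectors with covariance at most $\kappa I$.

**F3** (Relative deviations; see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1.) If a class of sets $\mathcal H$ has shatter coefficient $\mathcal S$, then
$$
\mathbb P\big\{\mathbb P(H)-\mathbb P_n(H)>t\sqrt{\mathbb P(H)}\text{ for some }H\in\mathcal H\big\}\le4\mathcal S(2n)e^{-nt^2/4}.
$$

**F4** (Varshamov–Gilbert; see Massart, 2007, Lemmas 4.7 and 4.10.) For $1\le r\le q$, there is a set $V$ of $r$-sparse unit vectors in $\mathbb R^q$, at mutual distance at least $1/2$, with $\log|V|\ge cr\log(eq/r)$.

**Lemma 1.** *Let $y\sim\mathcal P_\mu$.*

*(a) $\mathbb E(\sqrt y-\sqrt\mu)^2\le1$. Under B1, $|m(\mu)-\sqrt\mu|\le5$.*

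*(b) $\mathbb E|\log(1+y)-\log\mu|\le\sqrt{2/\mu}$.*

*(c) $\|\mathcal P_{\mu'}-\mathcal P_\mu\|_1\le2|\sqrt{\mu'}-\sqrt\mu|$. Moreover, with $\tau=\varepsilon/4$, there is a probability function $R_\mu$ such that $R_\mu\ge(1-\varepsilon)\mathcal P_{\mu'}$ whenever $|\sqrt{\mu'}-\sqrt\mu|\le\tau$.*

*Proof.* (a) The first claim follows from $(\sqrt y-\sqrt\mu)^2\le(y-\mu)^2/\mu$. By B1 and the definition of $m$,
$$
\mathbb E\min\{(\sqrt y-m(\mu))^2,k^2\}\le k^2\,\mathbb E\rho(\sqrt y-\sqrt\mu)\le4.
$$
Hence $\mathbb P(|\sqrt y-m(\mu)|>3)\le4/9$, while $\mathbb P(|\sqrt y-\sqrt\mu|>2)\le1/4$. Some value of $y$ avoids both events.

(b) Use $|\log(u/v)|\le|u-v|/\sqrt{uv}$ and the Cauchy–Schwarz inequality, with $\mathbb E(1+y-\mu)^2=1+\mu$ and $\mathbb E(1+y)^{-1}\le\min(1,1/\mu)$.

(c) We have $\sum_y|\partial_\mu\mathcal P_\mu(y)|=\mathbb E|y-\mu|/\mu\le\mu^{-1/2}$. Integration gives the first claim. It also shows that the pointwise supremum of $\mathcal P_{\mu'}$ over $|\sqrt{\mu'}-\sqrt\mu|\le\tau$ has total mass at most $1+4\tau=1+\varepsilon$. Normalize this supremum to obtain $R_\mu$. ∎

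### A.2 Proofs of the consistency results in Section 5

Condition on $\boldsymbol\theta$. Put $\mathbf u=\boldsymbol\theta/\|\boldsymbol\theta\|_\Sigma$, $\zeta_i=\mathbf z_i^\top\mathbf u$ and $\boldsymbol\xi_i=\mathbf z_i-\zeta_i\Sigma\mathbf u$. Then $\zeta_i$ is standard normal, and $\boldsymbol\xi_i$ is a centered Gaussian vector, independent of $\zeta_i$, with covariance at most $\kappa I$. Relabel the sample so that observation $j$ has rank $n_j$ for $j\le N$. Sums over $j$ run from $1$ to $N$.

**Lemma 2.** *$\max_j|\zeta_j-(T-2-j/N)|\to0$ in probability.*

*Proof.* For fixed $t>0$, the count $Z(t)=\#\{i:\zeta_i>T-t\}$ is binomial with mean $\bar Z(t)=n\bar\Phi(T-t)\to\infty$. Hence $Z(t)/\bar Z(t)\to1$ in probability. Also $\bar Z(t)/\bar Z(t')\to0$ for $t<t'$. Fix $0<t_1<t_2<t_3<t_4$. With high probability, every $j$ with $2+j/N\in[t_2,t_3]$ satisfies $Z(t_1)<n_j\le Z(t_4)$, and therefore $T-t_4<\zeta_j\le T-t_1$. Apply this along an arbitrarily fine finite grid. ∎

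Until the end of the proof of Theorem 1 we also condition on all the $\zeta_i$, on an event where the maximum in Lemma 2 is bounded by a deterministic $o(1)$. In particular $\zeta_j\in[T-4,T]$. The retained observations are then independent, and the law of the $\boldsymbol\xi_j$ is unchanged.

For $\Delta=(\Delta_0,\Delta_1^\top)^\top$, put $a=\mathbf u^\top\Sigma\Delta_1$, $h=\Delta_0+(T-2)a$ and $\sigma^2=\|\Delta_1\|_\Sigma^2-a^2$. Then
$$
\mathbf x_j^\top\Delta=h+a(\zeta_j-T+2)+\boldsymbol\xi_j^\top\Delta_1,\qquad \boldsymbol\xi_j^\top\Delta_1\sim N(0,\sigma^2). \tag{5}
$$
Define the norms
$$
|\Delta|_T=(h^2+a^2+\sigma^2)^{1/2},\qquad\mathcal N(\Delta)=|\Delta|_T+\lambda\|\Delta_1\|_1.
$$
Note that $\|\Delta_1\|+|\Delta_0|/T\le C|\Delta|_T$.

**Lemma 3.** *(a) Let $(f_j,\boldsymbol\xi_j)$ be independent, with each $f_j$ being $1$-Lipschitz and $f_j(0)=0$. Then*
$$
\mathbb E\sup_{\mathcal N(\Delta)\le1}\Big|\frac1N\sum_j\{f_j(\mathbf x_j^\top\Delta)-\mathbb Ef_j(\mathbf x_j^\top\Delta)\}\Big|\le CT^{-1/2}.
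$$

*(b) For all $\Delta$, $N^{-1}\sum_j\mathbb E|\mathbf x_j^\top\Delta|\ge|\Delta|_T/50$. With high probability, $N^{-1}\sum_j|\mathbf x_j^\top\Delta|\le2\mathcal N(\Delta)$ for all $\Delta$.*

*(c) Fix $t>0$. With high probability, every $\Delta\ne\mathbf 0$ with $\mathcal N(\Delta)\le2|\Delta|_T$ satisfies $\#\{j:|\mathbf x_j^\top\Delta|\le t|\Delta|_T\}\le41tN$.*

*Proof.* (a) If $\mathcal N(\Delta)\le1$, then $|h|,|a|\le1$, $\|\Delta_1\|\le\sqrt\kappa$ and $\|\Delta_1\|_1\le T\sqrt s$. By (5), F1 and F2, the expectation is at most $CT\sqrt{d/N}\le CT^{-1/2}$.

(b) Let $|\Delta|_T=1$. For a uniformly chosen $j$, the variable (5) can be coupled to within $o(1)$, uniformly in $\Delta$, with $Y=h-aU+\sigma g$. Here $U$ is uniform on $[0,1]$ and $g$ is an independent standard normal variable.

If $\max(|a|,\sigma)\ge1/10$, the density of $Y$ is at most $10$. Otherwise $|h-aU|>0.88$, and the density of $Y$ on $[-1/2,1/2]$ is at most $1$. In both cases $\mathbb P(|Y|\le t)\le20t$ for all $t>0$. It follows that $\mathbb E|Y|\ge1/40$. Also $\mathbb EY^2\le2$. Together with (a), this proves (b).

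(c) Take a Lipschitz function $f$ with $\mathbb I_{[-t,t]}\le f\le\mathbb I_{[-2t,2t]}$. Then $\mathbb Ef(Y)\le40t$. Use the coupling, and apply (a) to a rescaling of $f-f(0)$. ∎

The next lemma follows the usual convexity argument for Lipschitz losses; see Alquier, Cottet and Lecué (2019). We state it for general errors because it is used twice.

**Lemma 4.** *In (2), let $\tilde y_i=\mathbf x_i^\top\boldsymbol\beta^\circ+e_i$, where the $(\mathbf z_i,e_i)$ are i.i.d. and $\|\boldsymbol\beta_1^\circ\|_0\le s$. Suppose that $e=e^0$ unless a Bernoulli($\varepsilon$) variable independent of $(\mathbf z,e^0)$ equals one. Suppose also that $\mathbb E(|e^0|\mid\zeta)\le\bar\nu$ for $\zeta\in[T-4,T]$, where $\bar\nu>0$. Then, with high probability,*
$$
\Gamma(\Delta):=\Lambda(\boldsymbol\beta^\circ+\Delta)-\Lambda(\boldsymbol\beta^\circ)\ge c\,\mathcal N(\Delta)\quad\text{whenever }\mathcal N(\Delta)\ge C\bar\nu.
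$$

*Proof.* The difference $|e_j-t|-|e_j|$ is at least $|t|-2|e_j^0|$ for a clean observation, and at least $-|t|$ in every case. At $t=\mathbf x_j^\top\Delta$, its expectation is therefore at least $(1-2\varepsilon)\mathbb E|\mathbf x_j^\top\Delta|-2\bar\nu$. By sparsity,
$$
\lambda\|\boldsymbol\beta_1^\circ+\Delta_1\|_1-\lambda\|\boldsymbol\beta_1^\circ\|_1\ge\lambda\|\Delta_1\|_1-2\|\Delta_1\|/T.
$$
Let $r=240\bar\nu/(1-2\varepsilon)$. Apply Lemma 3(a) to $f_j(t)=(|e_j-rt|-|e_j|)/r$, and use Lemma 3(b). Uniformly on $\{\mathcal N(\Delta)=r\}$,
$$
\Gamma(\Delta)\ge\frac{1-2\varepsilon}{50}|\Delta|_T+\lambda\|\Delta_1\|_1-2\bar\nu-o_{\mathbb P}(1)\,r.
$$
With high probability this is at least $(1-2\varepsilon)r/120$. Since $\Gamma$ is convex and $\Gamma(\mathbf 0)=0$, the bound $\Gamma(\Delta)\ge(1-2\varepsilon)\mathcal N(\Delta)/120$ extends to $\mathcal N(\Delta)\ge r$. ∎

**Proof of Theorem 1.** We may assume $b_{\boldsymbol\theta}\ge c_0$, so that $\nu\to0$. Write
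$$
\eta_j=\mathbf x_j^\top\boldsymbol\beta_*=\beta_{*0}+b_{\boldsymbol\theta}\zeta_j+\boldsymbol\xi_j^\top\boldsymbol\beta_{*1}.
$$
Then $|\eta_j-b_{\boldsymbol\theta}T|\le5B+|\boldsymbol\xi_j^\top\boldsymbol\beta_{*1}|$, and $\boldsymbol\xi_j^\top\boldsymbol\beta_{*1}$ is centered normal with variance at most $B^2$.

*The initial estimate.* By Lemma 1(b), $\mathbb E|\log(1+y_j^0)-\eta_j|\le\sqrt2\,\mathbb Ee^{-\eta_j/2}\le C\nu$. So Lemma 4 applies with $\boldsymbol\beta^\circ=\boldsymbol\beta_*$ and $\bar\nu=C\nu$, and every minimizer of $\Lambda$ has slope error at most $C\nu$.

Keeping the $s$ largest slopes is a projection onto the $s$-sparse vectors, so it at most doubles this error. Let $\Delta_1'$ be the resulting slope error, which is $2s$-sparse. Complete it to a vector $\Delta'$ with $h=0$. Then $\mathcal N(\Delta')\le C\nu$. Since the intercept of $\boldsymbol\beta^{(0)}$ is optimal, Lemma 3(b) gives
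$$
\Gamma(\boldsymbol\beta^{(0)}-\boldsymbol\beta_*)\le\Gamma(\Delta')\le3\mathcal N(\Delta')\le C\nu.
$$
By Lemma 4 again, $\mathcal N(\boldsymbol\beta^{(0)}-\boldsymbol\beta_*)\le C_1\nu$, where $C_1$ depends only on $\varepsilon,\kappa,B$. After enlarging $C_1$, the vectors in part (c) satisfy the same bound.

*Regular observations.* Call $j$ regular if
$$
|\sqrt{y_j}-e^{\eta_j/2}|\le A\qquad\text{and}\qquad A^{-1}\le\nu e^{\eta_j/2}\le A.
$$
By Lemma 1(a), we can choose $A=A(\varepsilon,B)$ so that each $j$ is regular with probability at least $1-\varepsilon-\gamma/2$. With high probability, at least $(1/2+3\gamma)N$ observations are then regular.

*Parts (a) and (c).* Let $\|\boldsymbol\beta_1\|_0\le s$, and let $\Delta=\boldsymbol\beta-\boldsymbol\beta_*$ satisfy $\mathcal N(\Delta)\le C_1\nu$. By Lemma 3(b), all but $\gamma N$ observations have $|\mathbf x_j^\top\Delta|\le2C_1\nu/\gamma\le1$. For the regular ones among them, Lemma 1(a) gives
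$$
|\sqrt{y_j}-m(e^{\mathbf x_j^\top\boldsymbol\beta})|\le A':=A+5+2AC_1/\gamma.
$$
By B1 and P1, $\hat L_n(\boldsymbol\beta)\le1/2-2\gamma+4A'^2/k^2+1/T$. This is at most $1/2$ if $k_0^2\ge4A'^2/\gamma$.

*Part (b).* Let $\hat L_n(\boldsymbol\beta)\le1/2$ and $\Delta=\boldsymbol\beta-\boldsymbol\beta_*$. By P1, at most $sT/2$ slopes exceed $1/n$ in absolute value, and the others have $\ell_1$ norm at most $sT/n$. Hence
$$
\lambda\|\Delta_1\|_1\le T^{-1/2}\|\Delta_1\|+\sqrt s/n\le\tfrac12|\Delta|_T+\nu.
$$
So either $|\Delta|_T\le2\nu$, and we are done, or $\mathcal N(\Delta)\le2|\Delta|_T$.

At least $N/2$ observations have $\rho_j(\boldsymbol\beta)<1$, and at least $3\gamma N$ of these are regular. For each of the latter, $|e^{\mathbf x_j^\top\boldsymbol\beta/2}-e^{\eta_j/2}|\le k+5+A$. Dividing by $e^{\eta_j/2}\ge1/(A\nu)$ gives $|\mathbf x_j^\top\Delta|\le C\nu$. By Lemma 3(c) with $t=\gamma/20$, one of them also has $|\mathbf x_j^\top\Delta|>t|\Delta|_T$. Thus $|\Delta|_T\le C\nu$. ∎

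**Proof of Theorem 2.** Let $\varsigma(t)=e^t/(1+e^t)$, $\mathbf u_*=\boldsymbol\beta_{*1}/b_*$ and $g=\mathbf z^\top\mathbf u_*$. Comparing the objective (3) with its value at zero gives $\|\hat{\boldsymbol\theta}\|_1\le T\sqrt s$ and $\|\hat{\boldsymbol\theta}\|\le T$. The optimality condition in the direction $\mathbf u_*$ gives
$$
\Big|\frac1n\sum_i\{\mathbb I_{\{y_i\ge\ell\}}-\varsigma(\mathbf z_i^\top\hat{\boldsymbol\theta})\}g_i\Big|\le\lambda\|\mathbf u_*\|_1+\frac{2\|\mathbf u_*\|}T\le\frac CT.
$$

On the set $\{\|\boldsymbol\theta\|_1\le T\sqrt s,\ \|\boldsymbol\theta\|\le T\}$, the average of $\varsigma(\mathbf z_i^\top\boldsymbol\theta)g_i$ is uniformly within $o_{\mathbb P}(1)$ of its mean $\Psi(\boldsymbol\theta)$. Indeed, replacing $g_i$ by $g_i\mathbb I_{\{|g_i|\le T\}}$ and $\varsigma$ by $\varsigma-1/2$ costs $o_{\mathbb P}(1)$ uniformly. Facts F1 and F2 then bound the expected deviation by $CT^2\sqrt{d/n}\to0$.

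Gaussian integration by parts, with $\mu\,\partial_\mu\mathbb P_\mu(y\ge\ell)=\ell\,\mathcal P_\mu(\ell)$, shows that
$$
S=\sqrt{2\pi}\;\mathbb E\big(g\,\mathbb I_{\{y^0\ge\ell\}}\big). \tag{6}
$$
The contamination contributes at least $-\varepsilon\,\mathbb E\max(-g,0)=-\varepsilon/\sqrt{2\pi}$ to $\mathbb E(g\,\mathbb I_{\{y\ge\ell\}})$. By A4, therefore, $\sqrt{2\pi}\,\Psi(\hat{\boldsymbol\theta})\ge c_0-o_{\mathbb P}(1)$.

On the other hand, $\Psi(\mathbf 0)=0$, and for $\boldsymbol\theta\neq\mathbf 0$,
$$
\Psi(\boldsymbol\theta)=\frac{b_{\boldsymbol\theta}}{b_*}\,\mathbb E\{\varsigma(\|\boldsymbol\theta\|_\Sigma\,g)\,g\},
$$
where the expectation lies in $[0,1/\sqrt{2\pi}]$. Hence $b_{\hat{\boldsymbol\theta}}\ge c_0b/2$ with high probability.

By Theorem 1, the second-stage slope vector $\boldsymbol\theta'$ satisfies $\|\boldsymbol\theta'-\boldsymbol\beta_{*1}\|_\Sigma\le\delta:=Ce^{-c_0bT/4}$. Thus $b_{\boldsymbol\theta'}\ge b_*-2\delta$. Since $T\delta\to0$, we get $e^{-b_{\boldsymbol\theta'}T/2}\le2e^{-b_*T/2}$. A second application of Theorem 1 gives (4). ∎

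### A.3 Proofs of the minimax results in Section 5

Let $\mathcal H$ be the class of intersections of at most four halfspaces of $\mathbb R^p$ whose normal vectors are $2s$-sparse. Call $\boldsymbol\beta$ *acceptable* if $\|\boldsymbol\beta_1\|_0\le s$ and, for every $H\in\mathcal H$ containing at least $N$ of the $\mathbf z_i$, the average of $\rho_i(\boldsymbol\beta)$ over these points is below $1/2$. This asks for a small weighted MT objective under a whole family of weights. It is related to regression depth (Rousseeuw and Hubert, 1999) and to its truncated version in Diakonikolas et al. (2026).

**Lemma 5.** *Assume (1) with $\|\boldsymbol\beta_{*1}\|_0\le s$, A3 and B1. The distribution of $\mathbf z$ is arbitrary. With high probability, $\boldsymbol\beta_*$ is acceptable and the following holds. For every acceptable $\boldsymbol\beta$ and every $H\in\mathcal H$ with $\mathbb P(\mathbf z\in H)\ge2N/n$, some $\mathbf z_i\in H$ satisfies*
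$$
|e^{\mathbf x_i^\top\boldsymbol\beta/2}-e^{\mathbf x_i^\top\boldsymbol\beta_*/2}|\le2k+10.
$$

*Proof.* Let $r=\min(2s,p)$. By Sauer's lemma,
$$
\log\mathcal S(2n)\le4\log\binom pr+4(r+1)\log\frac{2en}{r+1}\le CdT^2=o(N).
$$
Given the covariates, the $\rho_i(\boldsymbol\beta_*)$ are independent and lie in $[0,1]$. By Lemma 1(a), their means are at most $\varepsilon+144/k^2$, which is at most $1/2-\gamma$ if $k_0$ is large. Hoeffding's inequality and a union bound show that $\boldsymbol\beta_*$ is acceptable with probability at least $1-\mathcal S(2n)e^{-2\gamma^2N}\to1$.

By F3 with $t^2=N/(2n)$, with high probability every $H$ of probability at least $2N/n$ contains at least $N$ sample points. One of them has $\rho_i(\boldsymbol\beta)+\rho_i(\boldsymbol\beta_*)<1$, so both its residuals are smaller than $k$ in absolute value. Lemma 1(a) completes the proof. ∎

**Proof of Theorem 3(a).** *Step 1: the direction.* Take any $\boldsymbol\beta$ that is acceptable for the first sample, and let $\Delta=\boldsymbol\beta-\boldsymbol\beta_*$. Write $\Delta_1=a\mathbf u_*+\sigma\mathbf v$, where $\sigma\ge0$, $\|\mathbf v\|_\Sigma=1$ and $\mathbf v^\top\Sigma\mathbf u_*=0$. The vector $\mathbf v$ is $2s$-sparse, and $(\zeta,\omega)=(\mathbf z^\top\mathbf u_*,\mathbf z^\top\mathbf v)$ is standard bivariate normal. If $\sigma=0$, omit $\omega$ and the third square below.

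Consider the three squares of side $1/T$ in the $(\zeta,\omega)$ plane with centers
$$
(T-2,\,0),\qquad(T-3,\,0),\qquad(T-3,\,\sqrt T).
$$
They define members of $\mathcal H$ and lie in the disc of radius $T-1$. Each therefore has probability at least $e^{-(T-1)^2/2}/(2\pi T^2)\ge2N/n$. On these squares $e^{\mathbf x^\top\boldsymbol\beta_*/2}\ge ce^{b_*T/2}$. By Lemma 5, each contains a point with
$$
|\Delta_0+a\zeta+\sigma\omega|\le\delta:=Ce^{-b_*T/2}.
$$
Subtracting the value at the second point from those at the other two shows that both $|a|$ and $\sigma\sqrt T$ are at most $2\delta+(|a|+\sigma)/T$. Hence $|a|+\sigma\sqrt T\le C\delta$.

Put $\boldsymbol\theta=\boldsymbol\beta_1$ and $\sigma_*^2=b_*^2-b_{\boldsymbol\theta}^2$. Then $b_{\boldsymbol\theta}\ge b/2$, and
$$
\sigma_*=b_*\sigma/\|\boldsymbol\theta\|_\Sigma\le CT^{-1/2}e^{-b_*T/2}.
$$

*Step 2: the length.* On a second sample, minimize (2) with the single covariate $\mathbf z^\top\boldsymbol\theta$ and pilot $1$. For this problem $p=s=d=1$, so $T$ becomes $T_1$. The variance of the covariate is bounded away from zero and infinity. Let $\hat t$ be the fitted slope, and set $\hat{\boldsymbol\beta}_1=\hat t\boldsymbol\theta$.

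In the notation of Section A.2, apply Lemma 4 with $\boldsymbol\beta^\circ=(\beta_{*0},b_{\boldsymbol\theta}/\|\boldsymbol\theta\|_\Sigma)^\top$ and
$$
e^0=\boldsymbol\xi^\top\boldsymbol\beta_{*1}+\log(1+y^0)-\mathbf x^\top\boldsymbol\beta_*.
$$
By Lemma 1(b), we may take $\bar\nu=\sigma_*+Ce^{-b_{\boldsymbol\theta}T_1/2}$. Thus
$$
\|\hat{\boldsymbol\beta}_1-\boldsymbol\beta_{*1}\|_\Sigma\le\big|\hat t\|\boldsymbol\theta\|_\Sigma-b_{\boldsymbol\theta}\big|+\sigma_*\le C\big(\sigma_*+e^{-b_{\boldsymbol\theta}T_1/2}\big).
$$
If $T_1\sigma_*^2\le1$, then $b_*-b_{\boldsymbol\theta}\le\sigma_*^2/b$ gives $e^{-b_{\boldsymbol\theta}T_1/2}\le Ce^{-b_*T_1/2}$. Otherwise $e^{-b_{\boldsymbol\theta}T_1/2}\le e^{-bT_1/4}\le CT_1^{-1/2}\le C\sigma_*$. In both cases the error is at most $Cr_n(b_*)$. ∎

**Proof of Theorem 3(b).** Write $\mathbf z=(\zeta,\mathbf z')$ with $\mathbf z'\in\mathbb R^{p-1}$, and put $\mu=e^{b\zeta}$. A conditional law has the form (1) exactly when it dominates $(1-\varepsilon)\mathcal P_{\mu_{\mathbf x}}$.

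*Step 1: tilting.* Let $\delta=ce^{-bT_1/2}$. Compare the means $\mu$ and $\mu'=\mu e^{\delta(\zeta-T_1)}$. Their parameters satisfy A2, and differ by $\delta$ in the slope and by $\delta T_1$ in the intercept. For $\zeta\le T_1$ and small $c$,
$$
|\sqrt{\mu'}-\sqrt\mu|\le\tfrac12\delta(T_1-\zeta)e^{b\zeta/2}\le\frac{\delta e^{bT_1/2}}{eb}\le\tau.
$$
By Lemma 1(c), both models can be contaminated so that the conditional law is $R_\mu$ on $\{\zeta\le T_1\}$. The laws of the two samples are then within total variation distance $n\bar\Phi(T_1)\to0$. This proves the statement about the intercept, and the lower bound $ce^{-bT_1/2}$ for the slopes.

If $d$ is below any fixed $d_0$, then $T_1-T\to0$, so $r_n(b)\le2e^{-bT_1/2}$ and we are done. We may therefore assume $d\ge d_0$ for a large constant $d_0$.

*Step 2: rotating.* Take $V$ from F4 with $q=p-1$ and $r=s-1$, so that $\log|V|\ge cd$. Let $\delta=c_2T^{-1/2}e^{-bT/2}$. For $\mathbf v\in V$, consider the parameter $(0,b,\delta\mathbf v^\top)^\top$. It satisfies A2 and has mean $\mu_{\mathbf v}=\mu e^{\delta\omega}$, where $\omega=\mathbf v^\top\mathbf z'$. Put
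$$
X=\mu\,\delta^2\omega^2e^{\delta|\omega|}.
$$
Then $(\sqrt{\mu_{\mathbf v}}-\sqrt\mu)^2\le X$ and $\mathrm{KL}(\mathcal P_{\mu_{\mathbf v}}\|\mathcal P_\mu)\le X$.

Let $P_{\mathbf v}$ have conditional law $R_\mu$ where $X\le\tau^2$, and $\mathcal P_{\mu_{\mathbf v}}$ elsewhere. By Lemma 1(c), it has the form (1). Let $P_0$ have conditional law $R_\mu$ everywhere. Since $R_\mu\ge\mathcal P_\mu/2$,
$$
\mathrm{KL}(P_{\mathbf v}\|P_0)\le\mathbb E\{(X+\log2)\,\mathbb I_{\{X>\tau^2\}}\}.
$$

Let $\varrho^2=\zeta^2+\omega^2$. We have $\zeta\le\varrho-\omega^2/(2\varrho)$ and $\omega^2e^{-b\omega^2/(2\varrho)}\le\varrho/b$. Hence
$$
X\le\frac{c_2^2}b\,\frac\varrho T\,e^{b(\varrho-T)+\delta\varrho}.
$$
For small $c_2$, this is at most $\tau^2$ when $\varrho\le T+1$. When $\varrho>T+1$, it is at most $Ce^{(b+2)(\varrho-T)}$. Therefore
$$
\mathrm{KL}(P_{\mathbf v}\|P_0)\le C\int_{T+1}^\infty e^{(b+2)(\varrho-T)}\varrho\,e^{-\varrho^2/2}\,d\varrho\le Ce^{-(T+1)^2/2}\le C\,\frac dn\,e^{-T}.
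$$
By Fano's inequality, any guess of a uniformly chosen $\mathbf v\in V$ is wrong with probability at least $1-(Cde^{-T}+\log2)/(cd)\ge1/2$. The parameters are $\delta/2$ apart, so the slope error is at least $\delta/4$ with that probability. Taking the larger of the bounds from the two steps completes the proof. ∎

### A.4 Proof of the computational lower bounds in Section 5

We follow the hidden direction method of Diakonikolas, Kane and Stewart (2017). Here moments can be matched only where the mean is not too large, so the low-order Hermite coefficients are small rather than zero.

**Proof of Theorem 4.** *Step 1: the models.* Keep the notation $\mathbf z=(\zeta,\mathbf z')$. Let $\mathbf v$ be uniform on $\{\pm(p-1)^{-1/2}\}^{p-1}$, and let $\omega=\mathbf v^\top\mathbf z'$. Consider the parameter $(0,\bar b,\delta\mathbf v^\top)^\top$, where
$$
\delta e^{\bar b(T+1)/2}\le c_1\le1. \tag{7}
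$$
For part (a), take $\bar b=b$ and $\delta=c_1e^{-b(T+1)/2}$. For part (b), take $\bar b=0$ and $\delta=b$. In both cases A2 holds, and it suffices to show that the error is at least $\delta$. Put $\mu=e^{\bar b\zeta}$.

Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials, and let $M=\lceil2K\rceil$. Since $h_0,\dots,h_M$ are linearly independent on $[-1,1]$, there are functions $g_1,\dots,g_M$, bounded by a constant $A_M$, such that $\mathbb E\,g_l(\omega)h_{l'}(\omega)=\mathbb I_{\{l=l'\}}$ for $0\le l'\le M$. Define
$$
\chi_l(y,\zeta)=\mathbb E_\omega\{\mathcal P_{\mu e^{\delta\omega}}(y)h_l(\omega)\},\qquad W(y\mid\zeta,\omega)=\mathbb I_{\{\zeta\le T+1\}}\sum_{l=1}^M\{A_M|\chi_l|-\chi_l\,g_l(\omega)\}.
$$
Then $0\le W\le2\,\mathbb E_\omega W$. For $l\ge1$ we have $\sum_y\chi_l=0$. Since $\mathbb Eh_l=0$, Lemma 1(c) gives
$$
\sum_y|\chi_l|\le2\sqrt\mu\;\mathbb E\big|(e^{\delta\omega/2}-1)h_l(\omega)\big|\le C_0\,\delta\sqrt\mu
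$$
with an absolute constant $C_0$. So $\sum_yW$ does not depend on $\omega$, and by (7) it is at most $\varepsilon/2$ if $c_1=c_1(\varepsilon,K)$ is small. Set
$$
Q(y\mid\zeta,\omega)=(1-\varepsilon)\{\mathcal P_{\mu e^{\delta\omega}}(y)+W(y\mid\zeta,\omega)\}+\frac{\varepsilon_\zeta}{(y+1)(y+2)},
$$
where $\varepsilon_\zeta\in[\varepsilon/2,\varepsilon]$ makes the total mass one. This has the form (1). Call the joint law $P_{\mathbf v}$. Let $P_0$ have the same covariates and conditional law $\bar Q=\mathbb E_\omega Q$. Under $P_0$, the vector $\mathbf z'$ is independent of $(y,\zeta)$.

*Step 2: the likelihood ratio.* We have $Q/\bar Q\le2+\mathcal P_{\mu e^{\delta\omega}}/\bar Q$, and
$$
\mathbb E_0(\mathcal P_{\mu e^{\delta\omega}}/\bar Q)^2\le\frac2\varepsilon\,\mathbb E\{(y^0+1)(y^0+2)\}\le C.
$$
We can therefore expand, in $L^2(P_0)$,
$$
\frac{dP_{\mathbf v}}{dP_0}=1+\sum_{l\ge1}a_l(y,\zeta)\,h_l(\mathbf v^\top\mathbf z'),\qquad a_l=\mathbb E_{\mathbf v}\{h_l(\omega)\mid y,\zeta\}.
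$$
The functions $a_l$ do not depend on $\mathbf v$, and the numbers $\alpha_l=\mathbb E_0a_l^2$ satisfy $\sum_l\alpha_l\le C$. By the choice of $W$, we have $a_l=0$ on $\{\zeta\le T+1\}$ for $l\le M$. The pair $(y,\zeta)$ has the same law under $P_0$ and $P_{\mathbf v}$, so Jensen's inequality gives $\mathbb E_0(a_l^2\mid\zeta)\le1$. Thus
$$
\alpha_l\le\bar\Phi(T+1)\le\frac pn\,e^{-T},\qquad1\le l\le M. \tag{8}
$$

*Step 3: one query.* Fix a query $\phi$, and suppose that $q_0=\mathbb E_0\phi$ is not a valid answer under $P_{\mathbf v}$. Let $q=\mathbb E_{\mathbf v}\phi$. Then
$$
0<\mathrm{Var}_0\,\phi\le q_0(1-q_0)\le q(1-q)+|q-q_0|\le2n(q-q_0)^2.
$$
So $f=(\phi-q_0)/\sqrt{\mathrm{Var}_0\,\phi}$ satisfies $|\mathbb E_{\mathbf v}f|\ge2t$, where $t=(8n)^{-1/2}$. Write
$$
\mathbb E_{\mathbf v}f=\mathbf v^\top\mathbf w+\mathbb E_0(fD_{\mathbf v}),\qquad\mathbf w=\mathbb E_0(fa_1\mathbf z'),\qquad D_{\mathbf v}=\sum_{l\ge2}a_l\,h_l(\mathbf v^\top\mathbf z').
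$$
One of the two terms is at least $t$ in absolute value. We bound the probability of each case over $\mathbf v$.

The Cauchy–Schwarz inequality gives $\|\mathbf w\|^2\le\alpha_1$. By (8) and Hoeffding's inequality, $\mathbb P(|\mathbf v^\top\mathbf w|\ge t)\le2\exp(-ce^T)$.

For the second term, let $\mathbf v'$ be an independent copy of $\mathbf v$. Then
$$
\mathbb E_0(D_{\mathbf v}D_{\mathbf v'})=\sum_{l\ge2}\alpha_l(\mathbf v^\top\mathbf v')^l\le C.
$$
Put $r_0^2=e^{T/2}/(p-1)=p^{-1+o(1)}$. Except with probability $2\exp(-e^{T/2}/2)$, we have $|\mathbf v^\top\mathbf v'|\le r_0$. In that case, by (8), the sum is at most
$$
M\,\frac pn\,e^{-T}r_0^2+Cr_0^{M+1}=o(1/n).
$$
Let $\mathcal A=\{\mathbf v:\mathbb E_0(fD_{\mathbf v})\ge t\}$. If $\mathcal A$ is nonempty, averaging over it and applying the Cauchy–Schwarz inequality gives
$$
\frac1{8n}\le\mathbb E\{\mathbb E_0(D_{\mathbf v}D_{\mathbf v'})\mid\mathbf v,\mathbf v'\in\mathcal A\}\le o(1/n)+\frac{C\exp(-e^{T/2}/2)}{\mathbb P(\mathcal A)^2}.
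$$
The same argument applies to $-f$. Since $\log n=O(T^2)$, we conclude that $q_0$ is invalid with probability at most $\exp(-e^{T/2}/5)$.

*Step 4: conclusion.* Let the oracle answer $\mathbb E_0\phi$ when this is valid, and $\mathbb E_{\mathbf v}\phi$ otherwise. Fix the internal randomness of the algorithm, and consider the run in which every query receives the answer $\mathbb E_0\phi$. Its queries and its output do not depend on $\mathbf v$. By Step 3 and a union bound over $\exp(e^{T/3})$ queries, this is the actual run with probability $1-o(1)$.

The parameters for $\mathbf v$ and $-\mathbf v$ are $2\delta$ apart, so this output is at distance at least $\delta$ from one of them. The error is thus at least $\delta$ with probability at least $1/2-o(1)$ on average over $\mathbf v$, and hence for some $\mathbf v$. ∎
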